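# Faster and with Less Regret: Deterministic and Randomized Co-Safe LTL Planning in Partially-Known Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies minimum-regret path planning for co-safe linear temporal logic (LTL) tasks when the successors of some regions are fixed but revealed only on arrival. For $n$ unknown regions with two possible successor sets each, Zhao, Zhu, Feng and Yin compute an optimal deterministic strategy on an arena whose size grows as $n!\,2^n$. We improve both the running time and the regret, assuming nonnegative costs and a task given by its automaton. Up to factors polynomial in the input length, we solve their problem in time $3^n$. In time $2^{O(n)}$ we also minimize worst-case *expected* regret over all randomized strategies that complete the task with certainty. This can reduce the regret by a factor of $2^n$, and never by more. The exponent of the randomized algorithm has optimal order, without any complexity assumption: for one fixed task, deciding whether the optimal expected regret is at most $1$ is EXPTIME-complete and has no deterministic $2^{o(n)}$-time algorithm. For deterministic strategies, the threshold problem is PSPACE-complete. The algorithms extend to any number of successor sets per region.

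## 1 Introduction

Autonomous robots are often asked to carry out missions with ordering and safety requirements. Co-safe LTL is a standard language for missions that finish in finite time. On a known map, an optimal plan is a shortest path in the product of the map with a finite automaton.

When parts of the map are unknown, the robot must also decide which of them to inspect. Zhao, Zhu, Feng and Yin [1] model this with regions whose successors are fixed in advance but observed only on arrival. They judge a strategy by its *regret*: the largest excess, over all possible maps, of its cost over the best cost in hindsight. Their main theorem gives an optimal deterministic strategy in time polynomial in the size of a game arena. That arena records the order of exploration, so its size bound contains the factor $n!\,2^n$ for $n$ two-way uncertainties. A journal version appears in [2]. Regret has since been applied to supervisory control [3] and to multi-robot task allocation [4].

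The order of exploration turns out to be unnecessary. Moreover, the deterministic optimum can be beaten, because a fixed map cannot react to the robot's coin flips. Consider the introductory example of [1]. Inspecting a possible shortcut wastes $2$ units if it is blocked, and ignoring it forfeits $7$ units if it is open. The best deterministic choice has regret $2$. A robot that inspects with probability $7/9$ has expected regret $14/9$ on both maps, and it always reaches its target.

In this paper we compute the best randomized strategy and determine how large its advantage can be. With two successor sets per unknown region, and polynomial factors omitted, the results are as follows.

| | Optimal among | Time | Regret | Threshold problem |
|---|---|---|---|---|
| [1] | deterministic strategies | $(n!\,2^n)^{O(1)}$ | $R_{\rm det}$ | not classified |
| This paper | deterministic strategies | $3^n$ | $R_{\rm det}$ | PSPACE-complete |
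| This paper | randomized strategies | $2^{O(n)}$, and not $2^{o(n)}$ | from $2^{-n}R_{\rm det}$ to $R_{\rm det}$, in expectation | EXPTIME-complete |

The hardness results hold for a single fixed formula, even if every unknown region has just one uncertain outgoing transition.

Regret in graph games was studied by Filiot, Le Gall and Raskin [5]. The closest work on the deterministic side is by Hunter, Pérez and Raskin [6]. Against memoryless adversaries, they record observations without order and subtract a cooperative value. They obtain polynomial-space algorithms, and PSPACE-completeness for several infinite-duration payoffs. Our deterministic algorithm adapts their idea to total cost under a task constraint.

The closest work on randomization is by Mastin, Jaillet and Chin [7], who treat one-shot combinatorial problems. They show that randomization gains at most a factor equal to the number of scenarios, and we reuse that argument. For independent interval uncertainties, their gain is at most $2$, and randomization makes the problem easier. We show that exploration under an LTL task behaves differently. The gain is exponential although the uncertainties are independent, and the complexity rises from PSPACE-complete to EXPTIME-complete.

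Our randomized algorithms build on the sequence form [8] and on multiplicative weights [9]. The main new construction is the EXPTIME lower bound. It draws on the hardness of succinct matrix games [10, 11]. It also uses a device from hardness proofs for the Canadian traveller problem [12, 13], namely storing an agent's choice in what the agent has observed. Our reduction needs only linearly many unknown regions, which gives the matching order of the exponent.

Sections 2 and 3 define the model and the problems. Section 4 constructs the arena, and Section 5 presents the algorithms and the main theorem. Section 6 gives the exponential gain and the lower bounds, and Section 7 concludes. Proofs are in the appendices.

## 2 LTL Planning on a Known Map

A *weighted transition system* is a tuple $T=(X,x_0,\delta_T,w,\mathcal{AP},L)$. Here $X$ is a finite set of states, $x_0$ is the initial state, $\delta_T(x)\subseteq X$ is the successor set of $x$, and $L:X\to2^{\mathcal{AP}}$ is a labeling. The transition costs $w(x,x')$ are nonnegative rationals, and $w_{\max}$ is the largest of them. The cost of a finite path is the sum of its transition costs.

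Co-safe LTL formulae are built from $\top$, propositions and negated propositions using $\wedge$, $\vee$, $\bigcirc$ (next) and $U$ (until). A finite word is a *good prefix* of $\phi$ if all its infinite extensions satisfy $\phi$. The good prefixes are recognized by a deterministic finite automaton (DFA) $\mathcal A_\phi=(Q,q_0,2^{\mathcal{AP}},f,Q_F)$ [14]. A path from $x_0$ is *accepted* if its label sequence is a good prefix. As in [1], complexity is measured in terms of $\mathcal A_\phi$, which we treat as part of the input.

## 3 Regret in Partially-Known Environments

### 3.1 The Model

**Definition 1 (PK-WTS [1]).** A *partially-known weighted transition system* is a tuple $\mathbb T=(X,x_0,\Delta,w,\mathcal{AP},L)$, where each $\Delta(x)$ is a nonempty family of subsets of $X$, called *patterns*. An *environment* $T\in\mathbb T$ chooses one pattern $\delta_T(x)\in\Delta(x)$ for every $x$.

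A state is *known* if it has one pattern, and $x_0$ is known. Let $X_{un}$ be the set of the other, *unknown*, states, and put

$$n=|X_{un}|,\qquad N=\prod_{x\in X_{un}}|\Delta(x)|,\qquad M=\prod_{x\in X_{un}}\bigl(1+|\Delta(x)|\bigr).$$

There are $N$ environments, and $N\le M\le N^{\log_23}$. With two patterns per unknown state, $N=2^n$ and $M=3^n$. We call $\mathbb T$ a *wall instance* if each unknown state has exactly two patterns, of the form $o$ and $o\cup\{x'\}$.

We write $\ell$ for the length of the input $(\mathbb T,\mathcal A_\phi)$, with patterns listed explicitly and costs written in binary.

### 3.2 Strategies and Regret

The agent sees $\delta_T(x)$ whenever it is at $x$. A *deterministic strategy* $\xi$ maps each history of visited states and observed patterns to an available successor or to *stop*. It is *winning* if, in every environment, it stops after a finite accepted path. We write $\mathrm{cost}(\xi,T)$ for the cost of that path. Following [1, Definition 2], the hindsight benchmark is

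$$b(T)=\min_{\xi\text{ winning}}\mathrm{cost}(\xi,T).$$

We identify strategies that produce the same path in every environment. There are then only countably many winning strategies.

**Definition 2 (Randomized regret).** A *randomized strategy* is a probability distribution $\mu$ on winning strategies. Its regret is

$$\mathrm{reg}(\mu)=\max_{T\in\mathbb T}\Bigl(\mathbb E_{\xi\sim\mu}\,\mathrm{cost}(\xi,T)-b(T)\Bigr).$$

The task is thus completed in every environment for every random draw. Only the cost is averaged. For a point mass, Definition 2 is the regret of [1]. Let $R_{\rm det}$ and $R_{\rm ran}$ be the infimum of the regret over winning deterministic strategies and over randomized strategies, respectively.

**Remark 1.** The algorithm of [1] evaluates the benchmark by a shortest path in the union of the remaining patterns. This can underestimate $b$. Suppose $x_0$ has a move of cost $3$ to the goal and a move of cost $1$ to a state $u$, which leads either to the goal at cost $1$ or only to itself. Then $b\equiv3$, but the union contains a path of cost $2$. We compute $b$ exactly. Our theorems also hold if $b(T)$ is instead the cost of a cheapest accepted path in $T$. That benchmark is computed by a shortest-path search, is at most every $\mathrm{cost}(\xi,T)$, and equals $b$ on the instances of Section 6.

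### 3.3 Problem Formulation

**Problem 1 ([1]).** Find a winning deterministic strategy with regret $R_{\rm det}$.

**Problem 2.** Find a randomized strategy with regret $R_{\rm ran}$.

## 4 Order-Free Knowledge Arena

### 4.1 Construction of the Arena

A *knowledge set* $K$ is an unordered set of pairs $(x,o)$ with $x\in X_{un}$ and $o\in\Delta(x)$, containing at most one pair for each $x$. There are $M$ knowledge sets. We identify environments with the knowledge sets of size $n$, so $K\subseteq T$ means that $T$ agrees with $K$. A state $x$ is *resolved* in $K$ if it is known or occurs in $K$. Its pattern is then denoted $o_K(x)$.

**Definition 3 (Arena).** A *vertex* is a triple $v=(x,q,K)$ with $q\in Q$ and $x$ resolved in $K$. We write $K_v=K$. The initial vertex is $v_0=(x_0,f(q_0,L(x_0)),\emptyset)$.

A *leg* from $v$ is a sequence $(x^0,q^0)\cdots(x^j,q^j)$ with $j\ge0$ and $(x^0,q^0)=(x,q)$, such that for all $i<j$,

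$$x^i\text{ is resolved in }K,\qquad x^{i+1}\in o_K(x^i),\qquad q^{i+1}=f(q^i,L(x^{i+1})).$$

There are two kinds of *actions* at $v$.

- The action $\mathrm{stop}$ is available if some leg ends with $x^j$ resolved and $q^j\in Q_F$. We set $\mathrm{Succ}(v,\mathrm{stop})=\emptyset$.
- An action $a=(x',q')$ is available if $x'$ is unresolved and some leg ends at $(x',q')$. We set
$$\mathrm{Succ}(v,a)=\{(x',q',K\cup\{(x',o)\}):o\in\Delta(x')\}.$$

The cost $c(v,a)$ is the least cost of a leg witnessing $a$. The action is executed along a fixed cheapest leg without repeated pairs.

Every successor has a larger knowledge set, so the arena is acyclic. Recursively, an action is *safe* if all its successors are safe, and a vertex is *safe* if it has a safe action. Let $A(v)$ be the set of safe actions at $v$.

### 4.2 Plays and Plans

A *play* is a sequence $v_0a_0v_1\cdots v_j$ with $a_i\in A(v_i)$ and $v_{i+1}\in\mathrm{Succ}(v_i,a_i)$. Appending an available $\mathrm{stop}$ gives a *complete play*. The cost of either is the sum of its action costs.

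A *plan* $\sigma$ assigns to each play a safe action at its last vertex. It is *positional* if the action depends only on that vertex. A *play of $\sigma$* is a play whose actions are those chosen by $\sigma$. The set $K_v$ consists of exactly the observations made on the way to $v$, which gives the following fact.

> **(F)** A play of $\sigma$ ending at $v$ occurs in environment $T$ if and only if $K_v\subseteq T$.

The next lemma compares strategies in all environments at once, so it applies to both problems.

**Lemma 1.** A winning strategy exists if and only if $v_0$ is safe. In that case every plan defines a winning strategy. Moreover, for every winning $\xi$ there is a plan $\sigma$ with $\mathrm{cost}(\sigma,T)\le\mathrm{cost}(\xi,T)$ for all $T$.

From now on we assume that $v_0$ is safe. Define $\beta(K)=\min_{T\supseteq K}b(T)$.

**Lemma 2.** The arena, its safe actions, and all values of $b$ and $\beta$ can be computed in time $M\cdot\mathrm{poly}(\ell)$. Any single set $A(v)$ or value $\beta(K)$ can be computed in space $\mathrm{poly}(\ell)$.

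## 5 Synthesis Algorithms

### 5.1 Deterministic Strategy Synthesis

For safe vertices, in order of decreasing $|K_v|$, compute

$$W(v)=\min_{a\in A(v)}\begin{cases}c(v,a)-\beta(K_v),&a=\mathrm{stop},\\[2pt] c(v,a)+\max\limits_{v'\in\mathrm{Succ}(v,a)}W(v'),&\text{otherwise.}\end{cases}\tag{1}$$

Let $\sigma^*$ be a positional plan that chooses a minimizer at each vertex.

**Remark 2.** In [1], the exploration order is stored so that the cost already paid can be charged at the final vertex. That cost adds the same constant to every continuation, so it does not affect the best one. Recursion (1) does not minimize the regret of subgames, which would be unsound [5]. Its benchmark $\beta$ is always measured from $x_0$.

### 5.2 Randomized Strategy Synthesis

Introduce a variable $y(v,a)\ge0$ for every safe $v$ and $a\in A(v)$. It represents the probability of using $a$ at $v$, which by (F) is the same in all environments containing $K_v$. Minimize $r$ subject to

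$$\sum_{a\in A(v)}y(v,a)=[v=v_0]+\sum_{(u,a):\,v\in\mathrm{Succ}(u,a)}y(u,a)\qquad\text{for all safe }v,\tag{2}$$

$$\sum_{v:\,K_v\subseteq T}\ \sum_{a\in A(v)}c(v,a)\,y(v,a)\le b(T)+r\qquad\text{for all }T\in\mathbb T.\tag{3}$$

Here $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. In (2), every successor of an action receives the whole of its probability, because different successors belong to different environments.

Given a solution, put $y(v)=\sum_ay(v,a)$. The strategy $\mu_y$ chooses $a$ at $v$ with probability $y(v,a)/y(v)$. If $y(v)=0$, it chooses any safe action.

> **Algorithm 1 (Regret-optimal planning).**
> 1. Build the arena and its safe actions. If $v_0$ is unsafe, report that no winning strategy exists.
> 2. Compute $b$ and $\beta$.
> 3. For Problem 1, evaluate (1) and return $\sigma^*$ and $W(v_0)$.
> 4. For Problem 2, minimize $r$ subject to (2) and (3), and return $\mu_y$ and $r$.

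### 5.3 Properties of the Algorithms

We first state the correctness of the two outputs.

**Proposition 1.** $\mathrm{reg}(\sigma^*)=W(v_0)=R_{\rm det}$.

**Proposition 2.** The linear program has optimal value $R_{\rm ran}$, and every optimal solution satisfies $\mathrm{reg}(\mu_y)=R_{\rm ran}$.

If an additive error is allowed, repeated backward passes can replace the linear program.

**Proposition 3.** For $\varepsilon>0$, a uniform mixture of positional plans with regret at most $R_{\rm ran}+\varepsilon$ can be computed in time $M\cdot\mathrm{poly}(\ell,w_{\max}/\varepsilon)$.

These results lead to the main theorem.

**Theorem 1.** Let a PK-WTS with nonnegative rational costs and a task DFA be given. In time $M\cdot\mathrm{poly}(\ell)$ one can decide whether a winning strategy exists. If one does, the following hold.

1. Problem 1 is solvable in time $M\cdot\mathrm{poly}(\ell)$. Alternatively, $R_{\rm det}$ and each move of an optimal strategy are computable in space $\mathrm{poly}(\ell)$.
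2. Problem 2 is solvable exactly in time $\mathrm{poly}(M,\ell)$, and within additive error $\varepsilon$ in time $M\cdot\mathrm{poly}(\ell,w_{\max}/\varepsilon)$.
3. $R_{\rm det}/N\le R_{\rm ran}\le R_{\rm det}$.

**Remark 3.** With two patterns per unknown state, item 1 replaces the factor $n!\,2^n$ of [1, Remark 1] by $3^n$. The exact algorithm of item 2 optimizes over a larger class of strategies, and its dependence on $n$ is still $2^{O(n)}=o(n!)$.

## 6 Gains and Limits of Randomization

All instances in this section use the fixed co-safe formula

$$\phi^*=\Bigl(\bigwedge_{j=1}^{10}\bigl(\neg\mathsf{call}_j\vee\bigcirc\bigcirc\bigcirc\,\mathsf{ret}_j\bigr)\Bigr)\ U\ \mathsf{goal}.$$

It lets several corridors share an unknown region, since the agent must leave the region by the corridor it came from.

### 6.1 Query Programs

**Definition 4 (Query program).** A *query program* is a finite directed acyclic graph with a source and three kinds of nodes.

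- At a *choice node*, the agent selects one of the outgoing arcs.
- A *query node* carries a Boolean variable $z$ and has arcs $0$ and $1$. The agent learns $z$ and follows arc $z$.
- A *terminal* ends the run with a penalty in $\{0,1,2,4\}$.

The variables are fixed in advance and initially hidden. A *policy* makes each choice as a function of the history. The program is *normal* if each variable labels at most seven query nodes and, under every assignment, some run has penalty $0$.

Let $V_{\rm det}$ be the least worst-case penalty of a policy. Let $V_{\rm ran}$ be the least worst-case expected penalty of a distribution on policies.

**Lemma 3.** Given a normal program with $k$ variables and $S$ nodes and arcs, one can construct in polynomial time

- a PK-WTS with $k$ unknown states, each having two patterns, and
- a wall instance with $2k$ unknown states.

Both have $O(S)$ states, positive integer costs and a winning strategy for $\phi^*$. Both satisfy $R_{\rm det}=V_{\rm det}$ and $R_{\rm ran}=V_{\rm ran}$.

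### 6.2 Case Study: An Exponential Gain

Suppose the agent passes $n$ checkpoints and must predict a hidden bit at each. One correct prediction lets it finish at no extra cost, while $n$ wrong predictions cost one unit. Every deterministic strategy is wrong throughout on some map. Random predictions are almost never all wrong. Hence the bound in Theorem 1(3) is attained.

**Theorem 2.** For the task $\phi^*$ and every $n\ge1$, there is a PK-WTS with $O(n)$ states, of which $n$ are unknown with two patterns each, such that

$$R_{\rm det}=1,\qquad R_{\rm ran}=2^{-n}.$$

The same values occur on a wall instance with $O(n)$ states, of which $2n$ are unknown.

### 6.3 Lower Bounds

**Theorem 3.** Fix the task $\phi^*$, and consider wall instances with positive integer costs.

1. Deciding whether $R_{\rm det}=0$, or equivalently $R_{\rm ran}=0$, is PSPACE-complete.
2. Deciding whether $R_{\rm ran}\le1$ is EXPTIME-complete.
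3. There is a constant $\gamma>0$ such that no deterministic algorithm decides whether $R_{\rm ran}\le1$ in time $2^{\gamma n}\mathrm{poly}(\ell)$.

By item 1, approximating either value within any multiplicative factor is PSPACE-hard. Item 3 uses no unproved hypothesis. It shows that, on wall instances, the exponent of the exact algorithm in Theorem 1(2) is optimal up to a constant factor.

## 7 Conclusions

We removed the factorial from deterministic regret-optimal planning for co-safe LTL tasks, and we extended optimality to all randomized strategies. With two patterns per unknown region, the largest possible gain from randomization is exactly $2^n$. Computing the randomized optimum exactly has an exponent linear in $n$, and this order cannot be reduced.

The randomized guarantee is in expectation, so a single run may exceed the benchmark by more than $R_{\rm det}$. We have not determined the best exponential base for either problem. The constructions of Section 6 use directed transitions and the next operator, and we leave open whether they have analogues for plain reachability tasks.

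## Appendix A. Proof of Lemma 1

Suppose $v_0$ is safe. Then every vertex on a play is safe, so plans exist. A plan makes at most $n$ exploring actions and then stops in an accepting DFA state. It is therefore winning.

Conversely, let $\xi$ be winning. Call a history a *cut* if $\xi$ produces it in some environment and it is either the initial history or ends with the first visit to an unknown state. A cut $h$ determines a vertex $v(h)$, and it occurs in exactly the environments containing $K_{v(h)}$.

In all these environments, $\xi$ continues identically until it stops or enters an unresolved state, because it makes the same observations. Since $\xi$ is winning, this continuation is finite and is a leg for some action $a(h)$. Its cost is at least $c(v(h),a(h))$.

If $a(h)\ne\mathrm{stop}$, every pattern of the new state occurs in some environment containing $K_{v(h)}$. Hence each successor of $a(h)$ is $v(h')$ for exactly one next cut $h'$. Downward induction on $|K_{v(h)}|$ shows that every $a(h)$ is safe. In particular, $v_0$ is safe.

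Distinct cuts induce distinct plays. Let $\sigma$ choose $a(h)$ after the play induced by $h$, and any safe action elsewhere. In each environment, $\sigma$ passes through the vertices of the cuts of $\xi$, and it pays no more than $\xi$ on each leg. ∎

## Appendix B. Proof of Lemma 2

There are at most $M|X||Q|$ vertices, each with at most $|X||Q|+1$ actions. One shortest-path computation on $X\times Q$ gives all actions and costs at a vertex. Safety is computed in order of decreasing $|K|$.

Let $d(v)$ be the least cost of a play ending at $v$, or $\infty$ if there is none. It is computed in order of increasing $|K|$. Put

$$e(K)=\min\{d(v)+c(v,\mathrm{stop}):K_v\subseteq K,\ \mathrm{stop}\in A(v)\}.$$

The outcome of a plan in $T$ is a complete play whose final knowledge set lies in $T$. Conversely, every such complete play is the outcome in $T$ of a plan that follows it and acts safely elsewhere. Lemma 1 therefore gives $b(T)=e(T)$.

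The value $e(K)$ is the minimum of the terms with $K_v=K$ and of the values $e(K\setminus\{\kappa\})$ for $\kappa\in K$. Also, $\beta(T)=b(T)$, and for any one state $x$ unresolved in $K$,

$$\beta(K)=\min_{o\in\Delta(x)}\beta(K\cup\{(x,o)\}).$$

All finite values are sums of at most $(n+1)|X||Q|$ input costs. The total time is thus $M\cdot\mathrm{poly}(\ell)$.

For the space bound, evaluate safety by depth-first recursion of depth at most $n+1$. Obtain $b(T)$ by enumerating complete plays, and $\beta(K)$ by enumerating environments. ∎

## Appendix C. Proof of Proposition 1

By Lemma 1 it suffices to consider plans. By (F), a complete play $\pi$ of $\sigma$ with final knowledge set $K_\pi$ is the outcome in exactly the environments containing $K_\pi$. Therefore

$$\mathrm{reg}(\sigma)=\max_\pi\ \max_{T\supseteq K_\pi}\bigl(\mathrm{cost}(\pi)-b(T)\bigr)=\max_\pi\bigl(\mathrm{cost}(\pi)-\beta(K_\pi)\bigr),$$

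where $\pi$ ranges over the complete plays of $\sigma$. This is the worst-case payoff of $\sigma$ in a finite perfect-information game with action costs $c$ and terminal payoff $-\beta$. Recursion (1) is backward induction for that game. ∎

## Appendix D. Proof of Proposition 2

*From strategies to solutions.* For a plan $\sigma$, let $y_\sigma(v,a)$ count the plays of $\sigma$ that end at $v$ and after which $\sigma$ chooses $a$. Both sides of (2) then count the plays of $\sigma$ ending at $v$, so (2) holds. By (F), the left side of (3) sums the costs of exactly the actions taken in $T$. It thus equals $\mathrm{cost}(\sigma,T)$.

Now let $\mu$ have finite regret. Replace each strategy in its support by a plan as in Lemma 1, and average the vectors $y_\sigma$. This gives a feasible solution with $r=\mathrm{reg}(\mu)$.

*From solutions to strategies.* Let $(y,r)$ be feasible. No vertex is visited twice, so the choices of $\mu_y$ can be drawn independently in advance. Hence $\mu_y$ is a distribution on positional plans, all of which are winning.

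We claim that, in environment $T$, the strategy $\mu_y$ visits a safe vertex $v$ with probability $[K_v\subseteq T]\,y(v)$. We use induction on $|K_v|$.

If $K_v=\emptyset$, then (2) reads $y(v)=[v=v_0]$, as required. If $K_v\not\subseteq T$, then $v$ is never visited.

In the remaining case, every pair $(u,a)$ with $v\in\mathrm{Succ}(u,a)$ has $K_u\subsetneq K_v\subseteq T$. By induction it is used with probability $y(u,a)$, and in $T$ it leads to $v$. These events are disjoint, so (2) proves the claim.

The left side of (3) is therefore the expected cost of $\mu_y$ in $T$, and $\mathrm{reg}(\mu_y)\le r$. In particular, $r\ge0$. The program is feasible and bounded, so it attains its optimum, and the two directions give the result. ∎

## Appendix E. Proof of Proposition 3

We apply multiplicative weights [9] to the environments. Assume $w_{\max}>0$, as the other case is trivial. Every plan costs at most $C=(n+1)|X||Q|w_{\max}$, so

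$$g(\sigma,T)=\bigl(\mathrm{cost}(\sigma,T)-b(T)\bigr)/C\in[0,1].$$

For positive weights $\lambda(T)$, put $\lambda(K)=\sum_{T\supseteq K}\lambda(T)$. These sums are computed like $\beta$, with addition in place of minimum. By (F), an action $a$ chosen at $v$ contributes $\lambda(K_v)c(v,a)$ to $\sum_T\lambda(T)\mathrm{cost}(\sigma,T)$. Backward induction with

$$U(v)=\min_{a\in A(v)}\Bigl(\lambda(K_v)c(v,a)+\sum_{v'\in\mathrm{Succ}(v,a)}U(v')\Bigr)$$

therefore gives a positional plan $\sigma$ minimizing this weighted cost. Comparing $\sigma$ with an optimal mixture of plans yields

$$\sum_T\lambda(T)g(\sigma,T)\le\frac{R_{\rm ran}}C\sum_T\lambda(T).\tag{4}$$

Set $\eta=1/\lceil2C/\varepsilon\rceil$ and $J=\lceil1+\log_2N\rceil/\eta^2$, and start with $\lambda_1\equiv1$. In round $j\le J$, compute the minimizing plan $\sigma_j$ for $\lambda_j$ and set

$$\lambda_{j+1}(T)=\lambda_j(T)\bigl(1+\eta\,g(\sigma_j,T)\bigr).$$

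By (4), every $T$ satisfies

$$\prod_{j\le J}\bigl(1+\eta\,g(\sigma_j,T)\bigr)\le\sum_{T'}\lambda_{J+1}(T')\le N\exp(\eta JR_{\rm ran}/C).$$

Take logarithms and use $\ln(1+\eta g)\ge\eta g-\eta^2$. This gives

$$\frac1J\sum_{j\le J}g(\sigma_j,T)\le\frac{R_{\rm ran}}C+\eta+\frac{\ln N}{\eta J}\le\frac{R_{\rm ran}+\varepsilon}C.$$

So the uniform mixture of $\sigma_1,\dots,\sigma_J$ has the required regret. Each round uses $M\cdot\mathrm{poly}(\ell)$ operations on rationals with $\mathrm{poly}(\ell,J)$ bits. ∎

## Appendix F. Proof of Theorem 1

The existence test and the time bound in item 1 follow from Lemmas 1 and 2 and Proposition 1. For the space bound, evaluate (1) depth-first and recompute $A$ and $\beta$ when needed.

The linear program has $M\cdot\mathrm{poly}(\ell)$ variables and constraints, and its coefficients have $\mathrm{poly}(\ell)$ bits. Linear programs can be solved exactly in time polynomial in their encoding length [15]. Propositions 2 and 3 now give item 2.

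The inequality $R_{\rm ran}\le R_{\rm det}$ is immediate. For the other inequality we argue as in [7]. An optimal $\mu$ satisfies

$$\mathbb E_{\xi\sim\mu}\sum_T\bigl(\mathrm{cost}(\xi,T)-b(T)\bigr)\le NR_{\rm ran}.$$

For some $\xi$, the sum is therefore at most $NR_{\rm ran}$. All its terms are nonnegative, so $\mathrm{reg}(\xi)\le NR_{\rm ran}$. ∎

## Appendix G. Proof of Lemma 3

Call the rule of Definition 4 the *exact rule*. We also use the *wall rule*: at a query node the agent learns $z$, may always take arc $0$, and may take arc $1$ if $z=1$.

**Step 1: from programs to maps.** Take any program with at most ten query nodes per variable, under either rule. The PK-WTS has the following states:

- the program nodes, with the source as $x_0$;
- two return states $(p,0)$ and $(p,1)$ for each query node $p$;
- three states $u_z,h_z^0,h_z^1$ for each variable $z$;
- a goal state $g$.

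Only the states $u_z$ are unknown. For $z=0$, the pattern of $u_z$ is $\{h_z^0\}$. For $z=1$, it is $\{h_z^1\}$ under the exact rule and $\{h_z^0,h_z^1\}$ under the wall rule.

Label the $j$-th query node of each variable by $\mathsf{call}_j$, and its two return states by $\mathsf{ret}_j$. Label $g$ by $\mathsf{goal}$. All other labels are empty.

Number the program nodes in topological order by $\tau=0,4,8,\dots$, starting at the source, and let $H=1+\max\tau$. The transitions are as follows, with $i\in\{0,1\}$.

| Transition | Cost |
|---|---|
| choice node $p$ to a child $p'$ | $\tau(p')-\tau(p)$ |
| query node on $z$ to $u_z$ | $1$ |
| $u_z$ to $h_z^i$, when present | $1$ |
| $h_z^i$ to $(p,i)$, for every $p$ querying $z$ | $1$ |
| $(p,i)$ to the head $p'$ of arc $i$ of $p$ | $\tau(p')-\tau(p)-3$ |
| terminal $p$ to $g$ | $H-\tau(p)+\mathrm{penalty}(p)$ |
| $g$ to $g$ | $1$ |

All costs are positive integers. A path is accepted for $\phi^*$ exactly when it reaches $g$ and each query node on it is followed, three steps later, by one of its own return states.

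Accepted paths, cut at the first arrival at $g$, thus correspond exactly to runs of the program. Their costs telescope to $H$ plus the penalty. The agent has the same information in both models, so winning strategies that stop at $g$ correspond to policies.

Every run permitted in $T$ is produced by some policy. Hence $b(T)$ is $H$ plus the least penalty of a permitted run, and regret is the penalty minus that least penalty. For a normal program under the exact rule, the least penalty is $0$. This gives the first instance.

**Step 2: walls.** Let $\Pi$ be normal. Merge terminals of equal penalty, and add a terminal of penalty $4$ if there is none. Before each terminal of penalty $0$, $1$ or $2$, insert a chain that queries every variable and continues on both arcs. This changes neither value and leaves at most ten query nodes per variable.

Now replace each variable $z$ by two variables $z^0,z^1$. Replace each query node on $z$, with children $p_0,p_1$, by two nodes:

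- The first queries $z^0$. Its arc $1$ leads to $p_0$, and its arc $0$ leads to the second node.
- The second queries $z^1$. Its arc $1$ leads to $p_1$, and its arc $0$ leads to penalty $4$.

Call the resulting program $\Pi'$, and use the wall rule on it.

Consider first the assignments with exactly one $1$ in each pair, where $z^i=1$ encodes $z=i$. On these, $\Pi'$ is $\Pi$ with the extra option of giving up at the maximum penalty. That option never helps, and the least penalty is $0$. So both optimal regrets of $\Pi'$ are at least the corresponding values of $\Pi$.

Conversely, simulate a policy of $\Pi$ in $\Pi'$, taking arc $1$ whenever it is permitted. If every pair contains a $1$, the penalty equals the policy's penalty under the assignment "$z=0$ if and only if $z^0=1$". The regret is at most that penalty. If some pair is $(0,0)$, the inserted chains force every run to penalty $4$, so the regret is $0$. The decoding of assignments does not depend on the policy, so the argument also applies to distributions on policies.

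The values are therefore equal, and Step 1 turns $\Pi'$ into the required wall instance. ∎

## Appendix H. Proof of Theorem 2

For $i=1,\dots,n$, use a choice node that leads to two query nodes on $z_i$, one for each prediction. A correct prediction leads to penalty $0$. A wrong one leads to the next choice node, or to penalty $1$ if $i=n$. This program is normal and has size $O(n)$.

For any policy, successively giving each $z_i$ the value opposite to its prediction forces penalty $1$. So $V_{\rm det}=1$.

Uniform independent predictions have expected penalty $2^{-n}$ under every assignment. Under a uniformly random assignment, every policy has expected penalty $2^{-n}$. So $V_{\rm ran}=2^{-n}$, and Lemma 3 completes the proof. ∎

## Appendix I. Proof of Theorem 3

Membership in PSPACE and in EXPTIME follows from Theorem 1, since $M\le2^\ell$. The equivalence in item 1 follows from Theorem 1(3). By Lemma 3, it suffices to prove hardness for normal programs.

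### I.1 Gadgets

We use three gadgets.

- $\mathrm{Read}(z)$ is one query node whose arcs both continue.
- $\mathrm{Check}(z=i)$ is one query node. Arc $i$ continues, and the other arc leads to penalty $4$.
- $\mathrm{Test}(z)$ is a choice between $\mathrm{Check}(z=0)$ and $\mathrm{Check}(z=1)$. It uses two query nodes.

An agent that has read $z$ can always pass $\mathrm{Test}(z)$. Otherwise it must guess. The agent can therefore commit to a bit by reading one of two auxiliary variables, which we call *tokens*.

Both programs below start with a choice between a *main branch* and a *lottery*. The lottery tests a fresh token and then ends with penalty $0$. It ensures that penalty $0$ is reachable under every assignment.

We also use a standard transformation of CNF formulae. Replace the occurrences of each variable by fresh copies, and tie the copies to the original with a cycle of implications. The size grows linearly, and each variable then occurs at most three times.

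### I.2 Proof of item 1

Deciding the truth of a prenex quantified 3-CNF formula is PSPACE-complete [16]. Apply the transformation above, with the copies quantified existentially and innermost.

The main branch first follows the quantifier prefix. For a universal variable $z$, it performs $\mathrm{Read}(z)$. For an existential variable $z$, the agent chooses a value $i$ and reads a token $k_{z,i}$.

The agent then chooses a literal "$z=i$" from each clause in turn. The program performs $\mathrm{Check}(z=i)$ if $z$ is universal and $\mathrm{Test}(k_{z,i})$ if $z$ is existential. After the last clause, the penalty is $0$. Each variable labels at most $1+2\cdot3=7$ query nodes, so the program is normal.

If the formula is true, the agent follows a winning existential strategy and chooses true literals. Its penalty is always $0$.

Suppose the formula is false, and fix a policy. Build an assignment along its run. Set the universal variables by a winning universal strategy, and set each token to $0$ when it is read. Give any token that is tested without having been read the value opposite to the guess.

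The lottery then fails. On the main branch some clause is false, and the run fails at that clause at the latest. Hence $V_{\rm det}=4$. ∎

### I.3 Proof of items 2 and 3

We use the theorem of Chandra, Kozen and Stockmeyer [17]: for space bounds $m$ that are at least logarithmic, alternating space $O(m)$ equals deterministic time $2^{O(m)}$.

Let $\mathcal L$ be decidable in time $2^{O(m)}$, where $m$ is a polynomial in the input length and is at least that length. Take a one-tape alternating machine for $\mathcal L$ that uses space $O(m)$. We may assume that each non-halting configuration has two successors, possibly equal. By adding a step counter, we may also assume that every computation from the initial configuration $\iota$ halts.

Encode configurations by strings in $\{0,1\}^l$, with a constant number of bits per cell, so that $l=O(m)$. Circuits of size $O(m)$, constructible in polynomial time, compute the two successors of a configuration and its type: existential, universal, accepting or rejecting. Use these circuits to assign successors and a type to every string.

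Let $Y$ be the least set containing all accepting strings, all existential strings with a successor in $Y$, and all universal strings with both successors in $Y$. The input belongs to $\mathcal L$ exactly when $\iota\in Y$.

**Step 1: linear constraints.** A *constraint* is a pair $(s,B)$, with $s\in\{0,1\}^l$ and $s\notin B$, of one of four kinds:

- $s$ is existential and $B$ is its set of successors;
- $s$ is universal and $B$ consists of one of its successors;
- $s$ is rejecting and $B=\emptyset$;
- $s$ is arbitrary and $B=\{\iota\}$.

*Claim 1.* We have $\iota\in Y$ if and only if some probability distribution $p$ on $\{0,1\}^l$ satisfies $p(s)\le p(B)$ for all constraints.

If $\iota\in Y$, the uniform distribution on $Y$ works. Indeed, whenever $s\in Y$, the set $B$ meets $Y$.

Conversely, suppose $p$ satisfies the constraints. The inequalities for the pairs excluded by $s\in B$ hold trivially. We show that $p(s)=0$ for every configuration $s\notin Y$ reachable from $\iota$, by induction on the height of its finite computation tree. A rejecting $s$ has $p(s)\le0$. An existential $s\notin Y$ has both successors outside $Y$, and a universal one has at least one, so the corresponding inequality gives $p(s)=0$.

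If $\iota\notin Y$, it follows that $p(\iota)=0$. The fourth kind of constraint then forces $p\equiv0$, which is impossible. This proves Claim 1.

**Step 2: a matrix game.** Encode $(s,B)$ by $(s,s',s'',\theta)\in\{0,1\}^{3l+1}$. Here $B=\{s',s''\}$ if $\theta=1$, and $B=\emptyset$ otherwise. A circuit of size $O(m)$ recognizes the encodings of constraints.

Introduce a variable for each gate and apply the copying transformation. This yields a CNF formula $\Psi$ of size $O(m)$, with at most three occurrences per variable. Its satisfying assignments project onto exactly the encodings of constraints.

For $t\in\{0,1\}^l$ and an assignment $\alpha$ to the variables of $\Psi$, define

$$P(t,\alpha)=\begin{cases}1+[t=s]-[t\in B],&\text{if }\alpha\text{ satisfies }\Psi\text{ and encodes }(s,B),\\0,&\text{if }\alpha\text{ violates }\Psi.\end{cases}$$

Let $\nu=\min_p\max_\alpha\mathbb E_{t\sim p}P(t,\alpha)$. A satisfying $\alpha$ gives expected payoff $1+p(s)-p(B)$. By Claim 1,

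$$\nu\le1\iff\iota\in Y.\tag{5}$$

**Step 3: the program.** The variables are those of $\Psi$, the lottery token, and tokens $k_{i,0},k_{i,1}$ for $1\le i\le l$. The main branch has three phases.

1. For $i=1,\dots,l$, the agent chooses a bit $t_i$ and performs $\mathrm{Read}(k_{i,t_i})$.
2. The agent reads every variable of $\Psi$.
3. The agent chooses one of the following claims, which the program verifies.

| Claim | Verification | Penalty if passed |
|---|---|---|
| the empty claim | none | $2$ |
| $t_i\ne s_i$, for a chosen $i$ | query $s_i$; on answer $j$, $\mathrm{Test}(k_{i,1-j})$ | $1$ |
| $\theta=1$ and $t=s'$ | $\mathrm{Check}(\theta=1)$; then for each $i$, query $s'_i$ and on answer $j$, $\mathrm{Test}(k_{i,j})$ | $0$ |
| $\theta=1$ and $t=s''$ | the same with $s''$ | $0$ |
| a chosen clause of $\Psi$ is false | check that each of its literals is false | $0$ |

The two branches for each index $i$ merge before the next index, so the program has size $O(m)$. The string $t$ is recorded only in which tokens have been read.

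Each $k_{i,j}$ appears in one Read and three Tests, hence at seven query nodes. Each variable of $\Psi$ appears at no more than $1+3+2=6$ query nodes. The program is therefore normal.

*Claim 2.* $V_{\rm ran}=\nu$.

For the upper bound, the agent draws $t$ from an optimal $p$, takes the main branch and makes the cheapest true claim. A true claim tests only tokens that were read, so the agent passes. Since $s\notin B$ for every constraint, the penalty is exactly $P(t,\alpha)$, whatever the token values.

For the lower bound, the minimax theorem gives a distribution $\mathcal D$ with $\mathbb E_{\alpha\sim\mathcal D}P(t,\alpha)\ge\nu$ for every $t$. Draw $\alpha$ from $\mathcal D$, and draw all tokens uniformly, independently of each other and of $\alpha$. Fix any policy. If it takes the lottery, its expected penalty is $2\ge\nu$.

Suppose it takes the main branch. The string $t$ is chosen before any variable of $\Psi$ is read, so it is independent of $\alpha$. Condition on the history at the end of phase 2. This fixes $t$, $\alpha$ and the claim, and it leaves the unread tokens independent and uniform.

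- If the claim is true, the penalty is either the listed value or $4$. Both are at least $P(t,\alpha)$.
- If the claim is false, the verification either fails with certainty or requires passing a test of an unread token. It fails with probability at least $1/2$. The expected penalty is then at least $2\ge P(t,\alpha)$.

So the policy's expected penalty is at least $\mathbb E\,P(t,\alpha)$, which is at least $\nu$ by independence. The same bound holds for any distribution on policies. Some assignment therefore gives that distribution expected penalty at least $\nu$. This proves Claim 2.

**Step 4: conclusion.** By (5), Claim 2 and Lemma 3, we obtain in polynomial time a wall instance with $n=O(m)$ such that $R_{\rm ran}\le1$ exactly when the input belongs to $\mathcal L$. Every language in EXPTIME is covered by some polynomial $m$. This proves item 2.

For item 3, let $m$ be the input length. The time hierarchy theorem [16] gives a language $\mathcal L$ that is decidable in time $O(2^{3m})$ but not in time $O(2^m)$. For this language the reduction has $n\le Cm$, for a constant $C$, and $\ell=\mathrm{poly}(m)$.

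An algorithm with running time $2^{n/(2C)}\mathrm{poly}(\ell)$ would decide $\mathcal L$ in time $2^{m/2}\mathrm{poly}(m)$, a contradiction. Thus $\gamma=1/(2C)$ works for Turing machines. For random-access machines, the polynomial cost of simulation only changes the constant $\gamma$. ∎
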